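\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\overline{Reg}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Minimax-Optimal Two-Stage Resource Allocation in RIS-Assisted Hybrid Networks with Arbitrary Rate Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a network in which $N$ Internet-of-Things (IoT) devices learn, without a controller, how to share $K$ reconfigurable intelligent surfaces (RISs) and which of $M$ data rates to use. Tong \emph{et al.} gave an $\mathcal{O}(\log^{1+\delta}T)$ regret bound for this problem and argued that a two-stage allocation makes it insensitive to the number of spreading factors (SFs). We determine how the regret depends on the rates. For any rate table $1=c_1>\dots>c_M$, we give one distributed algorithm that needs neither the horizon nor a gap and has two guarantees. The first is an $\mathcal{O}(\log T)$ bound in which $M$ is replaced by $M_*=\max_m mc_m^2$. This factor is unavoidable, and it equals $1$ for the SF table of LoRa, however many SFs are used. The second is a worst-case bound given by an explicit function of the sizes and spacings of the rates. We prove a lower bound that matches it up to an absolute constant, beyond a horizon polynomial in $N$ and $K$ alone. The match holds for every table when $N\le K$ and the RISs are idle at least half of the time. It holds for all network sizes and loads when some rate lies in $[1/4,3/4]$.
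\end{abstract}

\section{Introduction}
A reconfigurable intelligent surface (RIS) installed for cellular users (UEs) is often idle, and nearby Internet-of-Things (IoT) devices can then borrow it to reach the base station (BS). Each device must choose a RIS and a spreading factor (SF), which fixes its data rate. It has no channel information, and two devices that use the same RIS both lose their packets. Tong, Zhang, Fu, Leshem and Han \cite{tong} formulated this task as a two-stage multi-player multi-armed bandit (MPMAB). Their main theorem bounds the regret of the E2Boost algorithm, which builds on the game-of-thrones (GoT) dynamics \cite{got}, by $\mathcal{O}(\log^{1+\delta}T)$. It assumes no more devices than RISs and a sufficiently small perturbation parameter. The RIS-assisted part of that bound does not contain the number $M$ of SFs, while the direct-link part is a sum over all SFs. No lower bound is given, so the real price of a large set of rates remained unknown.

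For a single rate, the MPMAB problem is well studied \cite{survey}. Ref.~\cite{sic} introduced signalling through deliberate collisions, and Ref.~\cite{metc} applied it to players with different channels. With $N$ players, $K$ arms and gap $\Delta$, the best distributed bounds that we know for that case are those of BEACON \cite{beacon}, namely $\tilde{\mathcal{O}}(N^2K\log T/\Delta)$ and $\mathcal{O}(N\sqrt{KT\log T})$. Counting each RIS--SF pair as an arm turns $K$ into $KM$ in such bounds. Ref.~\cite{shoe} treats channels and rates jointly by combining GoT with sequential halving, and its leading term still grows with $M$.

The dependence on $M$ has mostly been studied for one transmitter \cite{combes,gupta}. Ref.~\cite{combes} removes it asymptotically, provided that the throughput is unimodal in the rate. Without unimodality, selecting a rate is the same problem as posting a price. For a continuum of prices, the minimax regret is $T^{2/3}$ up to logarithms \cite{kl}. Ref.~\cite{ccp} constructs a particular set of $M$ prices that forces regret $\Omega(\sqrt{MT})$. Ref.~\cite{multiscale} obtains $\mathcal{O}(c\sqrt{MT\log M})$ for arms with different ranges, where $c$ is the range of the best arm. To our knowledge, the minimax regret of an arbitrary prescribed table has not been determined, even for one link.

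In this paper, we propose a rate-scaled optimism (RSO) algorithm and prove matching lower bounds. The contributions are the following.
\begin{itemize}
\item RSO has finite-time regret $\mathcal{O}(\log T)$ for all $N$ and $K$, including $N>K$. The table enters only through $M_*=\max_m m(c_m/c_1)^2$, and this dependence is optimal. For the table of \cite{tong}, $M_*=1$, so $M$ disappears from the entire bound.
\item The same algorithm has worst-case regret of order $NK\Phi(pT/\max\{N,K\})+N\Phi(T)$, plus a logarithmic signalling cost. Here $p$ is the idle probability and $\Phi$ is an explicit function of the table. The leading terms carry no logarithmic factor.
\item The first term is necessary for every table, and the second under a mild condition, even with a central controller. With LoRa rates and $N\le K$, the minimax regret for large $T$ is therefore $\Theta(N\sqrt{(1+pK)T})$.
\end{itemize}

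Several of our tools come from earlier work. Optimistic matching is from \cite{cucb}, and doubling batches with differentially encoded reports are from \cite{beacon}. Our confidence bounds adapt the variance scaling of \cite{ucbv} and the sample-dependent confidence levels of \cite{moss}. Restarting at squared horizons appears in \cite{ao}. Discretizing the rates and perturbing an equal-throughput curve go back to \cite{kl}. Ref.~\cite{combes} observed that rates below the best throughput need no exploration and that busy slots can be counted as failures. What is new is the pair $M_*,\Phi$, a rate learner that attains both at once, and its use in a network at a signalling cost independent of the table.

Sections~\ref{sec:model}--\ref{sec:frame} describe the model, the problem and the two-stage framework. Section~\ref{sec:alg} contains the algorithm and the theorems. Section~\ref{sec:ex} evaluates them for specific tables, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

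\section{System Model}\label{sec:model}
There are $N$ devices and $K$ RISs, and $L=\max\{N,K\}\ge2$. Slots $t=1,2,\dots$ are independent and identically distributed. In each slot, a given RIS is occupied by UEs with probability $P_a$ and is idle with probability $p=1-P_a>0$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Also, $x^+=\max\{x,0\}$.

\subsection{Channel Models}
Each device senses one RIS per slot and then transmits in one of the two patterns of \cite{tong}.

\textbf{Pattern I:} If the sensed RIS $k$ is idle, device $n$ may transmit through it. We call this link $(n,k)$. Devices that use the same RIS collide, deliver nothing, and detect the collision by a timeout.

\textbf{Pattern II:} The device transmits directly to the BS. This link, denoted by $(n,0)$, is always available and has no collisions.

\subsection{Feedback and Achievable Data Rate}
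The rate table is $\cM=\{c_1,\dots,c_M\}$, normalized so that $1=c_1>\dots>c_M>0$. Without a collision, a packet sent on link $e$ at rate $c$ succeeds with probability $\theta_e(c)$, independently of the rest. The device observes the outcome and earns $c$ on success.

A packet succeeds when the signal-to-interference-plus-noise ratio exceeds a threshold that grows with the rate. Hence $\theta_e(c)$ is non-increasing in $c$, and we assume nothing more. An \emph{instance} is any collection $\theta$ of such curves. The Rician and shadowed channels of \cite{tong} are special cases. The devices know $K$ and $\cM$ and start together. They have no identifiers and do not know $N$, $T$ or $\theta$.

\section{Problem Formulation}
An \emph{assignment} $\pi$ consists of one link per device, with no RIS used twice. Let
\begin{equation}
g_e=\max_{c\in\cM}c\,\theta_e(c),\qquad g^*=\max_\pi\sum_{e\in\pi}g_e ,
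\end{equation}
and let $\pi^*$ attain $g^*$. The benchmark keeps the assignment $\pi^*$, uses the best rates, and sends a device directly whenever its RIS is busy. Its throughput per slot is $pg^*+(1-p)\sum_ng_{(n,0)}$. This is the fixed-assignment benchmark of \cite{tong}, strengthened by letting devices be assigned to their direct links.

The difficulty of approaching the benchmark is measured as follows. For nonempty $S\subseteq\cM$, let $\sep(S)$ be the smallest distance between two points of $S\cup\{0\}$. For $\tau>0$, define
\begin{equation}\label{eq:w}
w(\tau)=\max_{\emptyset\ne S\subseteq\cM}\min\Big\{\sep(S),\ (\min S)\sqrt{|S|/\tau}\Big\},\qquad
\Phi(\tau)=\tau w(\tau),\qquad M_*=\max_m mc_m^2 .
\end{equation}
Roughly, monotonicity lets one rate of $S$ gain throughput $\sep(S)$ without affecting the others, and $\tau$ packets cannot locate a gain below $(\min S)\sqrt{|S|/\tau}$. Note that $1\le M_*\le M$.

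For $b\ge2$, define a \emph{net} $G(b)\subseteq\cM$ greedily. Its first element is the smallest rate above $w(b)$. Each further element is the smallest rate that exceeds the previous one by more than $w(b)$.

\begin{lemma}\label{lem:w}
Every table has the following properties.
\begin{enumerate}
\item[(a)] The function $w(\tau)$ is non-increasing, $\sqrt\tau\,w(\tau)$ is non-decreasing, and
$\min\{1,\tau^{-1/2}\}\le w(\tau)\le\min\{1,\sqrt{M_*/\tau},\tau^{-1/3}\}$.
\item[(b)] $w(a\tau)\lesssim a^{-1/3}w(\tau)$ for $a,\tau\ge1$.
\item[(c)] The net $G(b)$ is nonempty, and its $i$-th largest element is at most $w(b)\sqrt{b/i}$. Every link satisfies $\max_{c\in G(b)}c\,\theta_e(c)\ge g_e-w(b)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:w}.
\end{IEEEproof}

\section{Two-Stage MPMAB Framework}\label{sec:frame}
As in \cite{tong}, the first stage selects links and the second selects rates. However, we do not assume that RISs can be compared at one common rate. The second stage passes an optimistic estimate of each link's best throughput to the first.

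\subsection{First-Stage Framework}
Fix an integer $F\ge1$ with $\kappa=pF\le1$. The choice $F=1$ is always valid and needs no knowledge of $p$. The choice $F=\lfloor1/p\rfloor$ gives $\kappa>1/2$. Data slots are grouped into \emph{frames} of $F$ slots, and in frame $f$ the devices follow a common assignment $\pi_f$. A device assigned to $(n,k)$ senses RIS $k$ if $k\ge1$, and RIS $1$ if $k=0$. It uses the assigned link in those slots where the sensed RIS is idle.

\subsection{Second-Stage Framework}
Every link has its own \emph{rate learner}. A \emph{pull} of this learner is one frame on its link at a single rate $c$. The reward is $c$ times the number of successes in the idle slots of the frame. Thus the reward divided by $c$ is binomial, and the mean reward is $\mu(c)=\kappa c\,\theta_e(c)\le c$.

Each device also has a \emph{fallback learner}, which picks the rate of the direct transmission whenever the sensed RIS is busy. Its pulls are single slots, with $\mu(c)=c\,\theta_{(n,0)}(c)$. For either kind of learner, we write $v=\max_{c\in\cM}\mu(c)$.

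\subsection{Performance Metric}
Under any policy, a device enters a slot with a \emph{plan}: a RIS to sense, an action if that RIS is idle, and a rate if it is busy. Let $\ell_t$ be $g^*$ minus the total expected throughput of the actions planned for the idle case, counting collisions as zero. Let $\ell'_t$ be $\sum_ng_{(n,0)}$ minus the corresponding total for the busy case. Both lie in $[0,N]$, and the pseudo-regret is
\begin{equation}\label{eq:reg}
\Reg(T)=\E\sum_{t=1}^T\big(p\,\ell_t+(1-p)\,\ell'_t\big).
\end{equation}
We call $\Delta\in(0,1]$ a \emph{gap} of the instance if each of the quantities
\[
g^*-\sum_{e\in\pi}c^{(e)}\theta_e(c^{(e)})\qquad\text{and}\qquad g_{(n,0)}-c\,\theta_{(n,0)}(c)
\]
is either zero or at least $\Delta$, for all assignments, devices and rates. Every instance has a gap, and the optimum need not be unique.

\section{RSO Algorithm}\label{sec:alg}
\subsection{The Rate-Scaled Optimism Algorithm}
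Let $T_0=0$ and $T_z=2^{2^z}$ for $z\ge1$. Epoch $z$ consists of the frames $T_{z-1}<f\le T_z$, and within it we put $H=2^z=\log_2T_z$. Learners restart in every epoch. A fallback learner counts its own pulls in place of frames. Algorithm~\ref{alg} alternates between the three phases below.

\begin{algorithm}[t]
\caption{RSO Algorithm at One Device}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$, $\cM$, $F$. In every slot where the sensed RIS is busy, pull the fallback learner.
\State \textbf{Initialization:} Obtain $N$ and a rank $n$.
\For{each epoch $z=1,2,\dots$}
\State Restart the link learners and discard all reports.
\For{each frame $f=T_{z-1}+1,\dots,T_z$}
\State \textbf{Assignment:} Compute $\pi_f\in\arg\max_\pi\sum_{e\in\pi}I_e(f)$ from \eqref{eq:I}, with a common tie rule.
\State \textbf{Rate learning:} Pull the learner of this device's link in $\pi_f$.
\State \textbf{Signalling:} In rank order, send or receive the reports of the links that have just completed a batch.
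\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Rate Learning Phase:} The pulls of a learner are divided into batches $j=0,1,\dots$, where batch $j$ has $2^j$ pulls. Put $L_e=L$ for RIS links, and $L_e=1$ for direct links and fallback learners. Define
\begin{equation}
b_j=\max\{2,\,2^j,\,\sqrt{T_z}/L_e\},\qquad \varepsilon_j=w(b_j).
\end{equation}
Given $q\ge1$ rewards of rate $c$ with average $\hat\mu$, and a function $\lambda$, let
\begin{equation}\label{eq:u}
u=\min\Big\{c,\ \hat\mu+\inf\{x>0:\ qx^2\ge8c(\hat\mu+x)\lambda(x)\}\Big\},
\end{equation}
and let $u=c$ if $q=0$. The \emph{fresh bound} of $c$ is \eqref{eq:u} computed from the current batch with $\lambda(x)=\sqrt{x/\varepsilon_j}$. The \emph{cumulative bound} is \eqref{eq:u} computed from the whole epoch with $\lambda(x)=H$. The index of $c$ is the smaller of the two.

At pull $i$ in batch $j$, the learner selects a rate of largest index in $G(b_j)$. Let $U_i$ be that index and $\mu_i$ the mean reward of that rate. The output of the batch is $V_j=\min_{i\in\text{batch }j}U_i$. The fresh bound will give the worst-case guarantee, and the cumulative bound the logarithmic one.

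\textbf{Signalling Phase:} Define
\begin{equation}
a_j=\varepsilon_j(b_j/2^j)^{2/3},\qquad r_j=\min\Big\{a_j,\sqrt{M_*H/2^j}\Big\},\qquad \tilde V_j=r_j\lceil V_j/r_j\rceil,\qquad\tilde V_{-1}=0 .
\end{equation}
When a link completes batch $j$, its device reports the integer $D_j=\lceil V_j/r_j\rceil-\lceil\tilde V_{j-1}/r_j\rceil$, from which the others recover $\tilde V_j$. The report consists of a sign bit, $|D_j|$ ones and a zero.

During signalling, all devices sense RIS $1$. A slot in which it is idle is a \emph{tick}, so everyone counts the same ticks. A bit takes one tick per listener. The listener uses RIS $1$, and the sender also uses it exactly when the bit is $1$. Everyone else transmits directly. Packet outcomes in ticks are not given to any learner.

Ranks are obtained once through collisions, in the spirit of \cite{sic,dpe}, by a procedure that allows $N>K$. It runs in cycles $i=1,2,\dots$ of $i+1$ ticks.
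\begin{itemize}
\item In the first tick, each unlabelled device uses RIS $1$ with probability $\min\{1/2,8/i\}$. A device that does so without colliding takes label $i$.
\item In the second tick, the holder of label $i$ and all unlabelled devices use RIS $1$. If the holder does not collide, it knows that it is the \emph{last} device to be labelled.
\item There is one further tick for each $h<i$. In it, the holder of label $h$ and the last device use RIS $1$, if they exist. So earlier holders collide exactly when the cycle is final.
\end{itemize}
Hence all devices stop after the same cycle $i^*$. Then each pair $h<h'\le i^*$ gets one tick, in which the holders of these labels use RIS $1$. Every device learns which labels are taken, and so learns $N$ and its rank.

\textbf{Assignment Phase:} Before the first report of link $e$ in the epoch, $I_e(f)=1$. If its latest report is for batch $j$, then
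\begin{equation}\label{eq:I}
I_e(f)=\tilde V_j+\beta_j(f),\qquad \beta_j(f)=64\,\varepsilon_j\Big(\ln^+\frac{f}{L_e2^j}\Big)^2 .
\end{equation}
These quantities are public. All devices therefore compute the same assignment and know when each batch ends.

\subsection{Complexity and Feasibility Analysis}
The value $\sep(S)$ has $\mathcal{O}(M^2)$ possibilities. For each one, greedy selection from the highest rate maximizes $\min S$ for every size of $S$. So $w(b)$ takes $\mathcal{O}(M^3)$ operations, once per batch. A pull updates two scalar bounds and takes a maximum over at most $M$ rates. A frame requires one maximum-weight matching. We assume exact real arithmetic. A report has constant expected length, whatever the table.

\subsection{Upper Pseudo-Regret Bounds}
\begin{theorem}\label{thm:up}
For every table, every instance and every $T\ge2$, the RSO algorithm satisfies
\begin{equation}\label{eq:main1}
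\Reg(T)\lesssim NK\,\Phi\Big(\frac{T}{FL}\Big)+N\,\Phi(T)+N^3L\ln T .
\end{equation}
If $\Delta$ is a gap of the instance and $\Lambda=\ln\frac{2NKM_*}{\kappa\Delta}$, it also satisfies
\begin{equation}\label{eq:main2}
\Reg(T)\lesssim\frac{N^2KM_*}{\kappa\Delta}\big(\ln T+\Lambda^4\big)+N^3L\ln T .
\end{equation}
If $N\le K$ and the optimal assignment is unique, then $\limsup_{T\to\infty}\Reg(T)/\ln T\lesssim N^2KM_*/(\kappa\Delta)$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendices~\ref{app:learner} and~\ref{app:up}.
\end{IEEEproof}

\begin{remark}
Compared with Theorem~1 of \cite{tong}, the bound \eqref{eq:main2} removes the exponent $\delta$, covers $N>K$, and has no parameter to be tuned to the channels. Neither transmission pattern contributes a sum over the rates.
\end{remark}

\subsection{Lower Pseudo-Regret Bounds}
\begin{theorem}\label{thm:low}
Fix any table and any policy. The plans may even be chosen by a controller that knows $N$, $p$ and all past observations.
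\begin{enumerate}
\item[(i)] For every $T\ge1$, some instance has $\Reg(T)\gtrsim NK\,\Phi(pT/L)$.
\item[(ii)] If some rate lies in $[1/4,3/4]$, then for every $T\ge1$ some instance has $\Reg(T)\gtrsim N\,\Phi(T)$.
\item[(iii)] Let $N\le K$, and suppose that $\Reg(T)=o(T^a)$ on every instance for every $a>0$. Then for every sufficiently small $\Delta$, some instance with gap $\Delta$ has
\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\ln T}\ge\frac{NKM_*}{360\,\Delta}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:low}.
\end{IEEEproof}

\begin{corollary}\label{cor}
Suppose either that $N\le K$ and $P_a\le1/2$, or that some rate lies in $[1/4,3/4]$. If $T\ge2$ and $\sqrt T\ge N^2L\ln T$, then
\begin{equation}
\inf_{\rm policies}\ \sup_\theta\ \Reg(T)\ \asymp\ NK\,\Phi(pT/L)+N\,\Phi(T),
\end{equation}
for distributed and centralized policies alike.
\end{corollary}
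\begin{IEEEproof}
Take $F=\lfloor1/p\rfloor$, so that $\Phi(T/(FL))\le2\Phi(pT/L)$. The last term of \eqref{eq:main1} is at most $N\sqrt T\le N\Phi(T)$. This gives the upper bound. If $N\le K$ and $p\ge1/2$, then $K\Phi(pT/K)\ge\Phi(T)/2$, and part (i) of Theorem~\ref{thm:low} gives the lower bound. Otherwise, use parts (i) and (ii).
\end{IEEEproof}

\begin{remark}
For $P_a\le1/2$, the choice $F=1$ is already optimal, so $P_a$ need not be known. For the coefficient of $\ln T$, with $N\le K$, $\kappa\ge1/2$ and small $\Delta$, the two theorems agree in $K$, $\Delta$ and the table. They differ by a factor $N$.
\end{remark}

\begin{remark}
For $\delta=0$ and $P_a=0$, the bound stated in \cite{tong} is a multiple of $\log T$ that contains no gap. By part (iii), no fixed policy satisfies such a bound on all instances of our model. The factor $1/\Delta$ in \eqref{eq:main2} is thus necessary.
\end{remark}

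\section{Results for Specific Rate Tables}\label{sec:ex}
The evaluations in this section are analytical.

\subsection{Spreading-Factor Tables}
In \cite{tong}, $c_m$ is proportional to $s_m2^{-s_m}$, with SFs $s_m=7,\dots,12$. Consider any $M\ge2$ consecutive SFs with $s_1\ge3$. Then $c_{m+1}/c_m=(s_m+1)/(2s_m)\in(1/2,2/3]$, so $mc_m^2\le m(4/9)^{m-1}\le1$. Hence $M_*=1$, and Lemma~\ref{lem:w} gives $\Phi(\tau)=\min\{\tau,\sqrt\tau\}$. For $T$ as in Corollary~\ref{cor} with $pT\ge L$, the minimax regret is of order
\begin{equation}
\sqrt{p\,NK\min\{N,K\}\,T}+N\sqrt T .
\end{equation}
For $N\le K$, this is smaller than $N\sqrt{KMT\log T}$ by a factor of order at least $\sqrt{M\log T}$. For a dense network with $N\ge K^2$, it is of order $N\sqrt T$. In that case, learning the RISs costs no more than learning the direct links.

\subsection{Finer Tables}
For equally spaced rates $\{1/M,2/M,\dots,1\}$ and $\tau\ge1$, we have $\Phi(\tau)\asymp\min\{\sqrt{M\tau},\tau^{2/3}\}$. The upper bound is Lemma~\ref{lem:w}(a). For the lower bound, take on the order of $\min\{M,\tau^{1/3}\}$ evenly spaced rates in $[1/2,1]$. Thus no allocation mechanism is insensitive to $M$ for all tables.

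For $c_m=m^{-\alpha}$ with $0<\alpha\le1/2$ and $1\le\tau\le M^3$, the value $\Phi(\tau)$ has order $\tau^{(2-\alpha)/3}$, with constants depending on $\alpha$. To see this, let $m=\lceil\tau^{1/3}\rceil$. The $m$ highest rates give the lower bound. Any $S$ with $\sep(S)\ge m^{-1-\alpha}$ has at most $2m$ elements, so $|S|(\min S)^2\le(2m)^{1-2\alpha}$, which gives the upper bound. Hence every exponent between $1/2$ and $2/3$ occurs. At $\alpha=1/2$, we have $M_*=1$ although $\sum_mc_m^2$ grows like $\ln M$. The sum of squared reward ranges, which Hoeffding bounds would produce, is therefore not the right measure.

\section{Conclusion and Discussion}\label{sec:con}
This paper determined the cost of rate selection in a RIS-assisted hybrid network. The quantity $M_*$ governs the logarithmic regret, and the function $\Phi$ governs the minimax regret. One distributed algorithm attains both, and for SF tables neither depends on the number of SFs.

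The results have some limits. We do not claim that \eqref{eq:main2} is optimal in $N$, and centralized algorithms for a single rate do better in this parameter \cite{escb}. The signalling term and the constants were not optimized. Unlike E2Boost, RSO signals through deliberate collisions. Finally, the lower bounds range over all fading laws, so a known parametric channel model could allow a smaller regret.

\appendices
\section{Proof of Lemma \ref{lem:w}}\label{app:w}
(a) Both monotonicity claims hold for each $S$ in \eqref{eq:w}. The set $S=\{1\}$ gives the lower bound. The upper bounds follow from $\sep(S)\le1$, from $|S|(\min S)^2\le M_*$, and from $|S|\le1/\sep(S)$.

(b) By monotonicity, it suffices to show $w(k^3\tau)\le\sqrt2\,w(\tau)/k$ for integers $k\ge1$. Let $S$ attain $w(k^3\tau)$. If $|S|<k$, then $w(k^3\tau)\le\tau^{-1/2}/k\le w(\tau)/k$. Otherwise, let $S'$ consist of the $k$-th, $2k$-th, \dots\ smallest elements of $S$. Then $\sep(S')\ge k\sep(S)$, $\min S'\ge\min S$ and $|S'|\ge|S|/(2k)$. Using $S'$ in \eqref{eq:w} gives $w(\tau)\ge k\,w(k^3\tau)/\sqrt2$.

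(c) Only $S=\{1\}$ has $\sep(S)=1$, so $w(b)<1$ for $b\ge2$, and the net is nonempty. The set $S$ of its $i$ largest elements has $\sep(S)>w(b)$. Hence \eqref{eq:w} forces $(\min S)\sqrt{i/b}\le w(b)$. Let $c$ attain $g_e$. If $c\le w(b)$, the last claim is trivial. Otherwise, the net contains some $c'\in[c-w(b),c]$, and $c'\theta_e(c')\ge c'\theta_e(c)\ge g_e-w(b)$. \hfill$\blacksquare$

Parts (a) and (b) show that $\Phi$ is non-decreasing and that, for $0<\tau'\le\tau$,
\begin{equation}\label{eq:phi}
\Phi(\tau')\le\sqrt{\tau'/\tau}\,\Phi(\tau),\qquad \Phi(\tau)\le\Phi(\tau')+\tau-\tau',\qquad \sum_{j\ge0:\,2^j>\tau}w(2^j)\lesssim w(\tau).
\end{equation}

\section{Analysis of the Rate Learner}\label{app:learner}
We first consider one rate.

\begin{lemma}\label{lem:index}
Let $Y_1,Y_2,\dots$ be i.i.d.\ with mean $\mu\le c$, where $Y_1/c$ is binomial. Let $u(q)$ be the bound \eqref{eq:u} computed from the first $q$ of them.
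\begin{enumerate}
\item[(a)] If $\lambda=H$, then $\Pr(u(q)<\mu)\le\exp(-4H)$ for each $q$.
\item[(b)] If $\lambda(x)=\sqrt{x/\varepsilon}$, then $\Pr(\exists q:u(q)<\mu-y)\lesssim\exp(-\sqrt{y/\varepsilon})$ for $y\ge0$.
\item[(c)] For either $\lambda$ and any $x>0$, the number of $q\ge0$ with $u(q)>\mu+x$ is zero if $c\le x$. Otherwise its expectation is $\lesssim c(\mu+x)(1+\lambda(x))/x^2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\hat\mu_q$ be the sample mean. For all real $a$, we have $\E\exp(aY_1)\le\exp\big(\frac\mu c(\exp(ac)-1)\big)$. This implies, for $x>0$,
\begin{equation}\label{eq:conc}
\Pr(\hat\mu_q\ge\mu+x)\le\exp\Big(-\frac{qx^2}{2c(\mu+x)}\Big),\qquad
\Pr(\exists q\ge q_0:\hat\mu_q\le\mu-x)\le\exp\Big(-\frac{q_0x^2}{2c\mu}\Big).
\end{equation}
The first is the Chernoff bound. The second, for $\mu>0$, is the maximal inequality for the supermartingale $\exp(aq(\mu-\hat\mu_q)-qa^2c\mu/2)$ with $a=x/(c\mu)$.

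For both choices of $\lambda$, the function $x^2/((\hat\mu+x)\lambda(x))$ is increasing. So the inequality inside \eqref{eq:u} holds for all $x$ above the infimum. If $u(q)<\mu$, then $\mu>0$ and $d=\mu-\hat\mu_q$ lies above the infimum, which gives
\begin{equation}\label{eq:dev}
qd^2\ge8c\mu\lambda(d).
\end{equation}
Together with \eqref{eq:conc}, this proves (a).

For (b), we may assume $y\ge\varepsilon$. If $u(q)<\mu-y$, then $d\in(2^iy,2^{i+1}y]$ for some $i\ge0$, and \eqref{eq:dev} gives $q\ge2c\mu\lambda(2^iy)/(2^iy)^2$. By \eqref{eq:conc}, the total probability is at most $\sum_{i\ge0}\exp(-\lambda(2^iy))\lesssim\exp(-\sqrt{y/\varepsilon})$.

For (c), the first claim follows from $u(q)\le c$. If $\hat\mu_q\le\mu+x/2$ and $q\ge32c(\mu+x)\lambda(x)/x^2$, then $x/2$ satisfies the inequality in \eqref{eq:u}, and so $u(q)\le\mu+x$. Moreover, $\sum_{q\ge1}\Pr(\hat\mu_q>\mu+x/2)\le8c(\mu+x)/x^2$. The term $q=0$ contributes at most $1\le c(\mu+x)/x^2$.
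\end{IEEEproof}

Next, fix a learner and an epoch. After the last real pull under consideration, we continue the learner with independent virtual rewards until batches $0,\dots,H$ are complete. All sums over $j$ run over this range, which covers every real pull. Given the history of the whole network, a pull has the reward law of its rate. Thus, from any stopping time on, the successive rewards of one rate (padded by independent draws) are i.i.d.\ and independent of the earlier history. Lemma~\ref{lem:w}(a) gives
\begin{equation}\label{eq:par}
T_z^{-1/2}\le\varepsilon_j\le\min\{\varepsilon_0,w(2^j),r_j\},\qquad r_j\ge2^{-j/2},\qquad r_{j-1}\le3r_j .
\end{equation}
Define the underestimate and the excess optimism of batch $j$ by
\[
Z_j=(v-V_j)^+,\qquad X_j(y)=\sum_{i\in\text{batch }j}(U_i-\mu_i-y)^+ .
\]
Every pull $i$ of batch $j$ has $V_j\le U_i$ and $\mu_i\le v$. Therefore
\begin{equation}\label{eq:basic}
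v-\mu_i\le Z_j+(U_i-\mu_i)^+,\qquad 2^j(V_j-v-y)^+\le X_j(y).
\end{equation}

\begin{lemma}\label{lem:learner}
Let $A$ be an event determined before the first reward of batch $j$.
\begin{enumerate}
\item[(a)] $\Pr(A,\,Z_j>y)\lesssim\Pr(A)\exp(-\sqrt{y/\varepsilon_j})+T_z^{-2}$ for $y\ge0$.
\item[(b)] $\E[\one_A(2^jZ_j+X_j(0))]\lesssim2^ja_j(\Pr(A)+1/T_z)$.
\item[(c)] $\sum_j\E X_j(y)\lesssim M_*H/y$ for $y\ge\varepsilon_0\sqrt H$. For all $y\in(0,1]$, this sum is $\lesssim M_*H\ln(2/y)/y$.
\item[(d)] $\E|V_j-v|\lesssim r_j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We may assume $y\ge\varepsilon_j$. By Lemma~\ref{lem:w}(c), some $c^\circ\in G(b_j)$ has $\mu(c^\circ)\ge v-\varepsilon_j$. If $Z_j>y$, the index of $c^\circ$ falls below $\mu(c^\circ)-(y-\varepsilon_j)$ during batch $j$. By Lemma~\ref{lem:index}(a), the cumulative bound does so with probability at most $2T_z\exp(-4H)\le T_z^{-2}$. For the fresh bound, apply Lemma~\ref{lem:index}(b) conditionally on $A$.

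(b) Since $Z_j\le1$, integrating (a) and using \eqref{eq:par} gives
\begin{equation}\label{eq:EZ}
\E[\one_AZ_j]\lesssim\varepsilon_j(\Pr(A)+1/T_z).
\end{equation}
To treat $X_j$, consider any set $G$ of rates whose $i$-th largest element is at most $\sqrt{B/i}$. At most $B/x^2$ of its elements are at least $x$, and their sum is at most $2B/x$. We use this with $\mu(c)\le v$ for the rates above $v/2$. For the lower rates, we use $\mu(c)\le c$ on each dyadic interval. This yields
\begin{equation}\label{eq:sum}
\sum_{c\in G:\ c>x,\ c\ge v/2}c(\mu(c)+x)\le6B,\qquad
\sum_{c\in G:\ x<c<v/2}c(\mu(c)+x)\lesssim B\ln^+\frac vx .
\end{equation}
The logarithm will be harmless. An index never exceeds its rate, so a rate below $v/2$ is pulled in batch $j$ only if $Z_j>v/2$.

Let $Q_j(x)$ count the pulls of batch $j$ with $U_i-\mu_i>x$, so that $X_j(y)=\int_y^\infty Q_j(x)\,dx$. Apply Lemma~\ref{lem:index}(c) to the fresh bound of each rate, conditionally on the history at its first selection in the batch. Then use \eqref{eq:sum} with $G=G(b_j)$ and $B=b_j\varepsilon_j^2$. For $x\ge\varepsilon_j$, we obtain
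\[
\E[\one_AQ_j(x)]\lesssim\frac{b_j\varepsilon_j^2\sqrt{x/\varepsilon_j}}{x^2}\Big[\Pr(A)+\ln^+\Big(\frac v{\varepsilon_j}\Big)\Pr(A,\,Z_j>v/2)\Big].
\]
The function $\ln^+(\xi)\exp(-\sqrt{\xi/2})$ is bounded, and $\ln(1/\varepsilon_j)\le H$. So (a) shows that the bracket is $\lesssim\Pr(A)+1/T_z$. The factor before the bracket integrates over $[a_j,\infty)$ to $2b_j\varepsilon_j^{3/2}a_j^{-1/2}=2^{j+1}a_j$. Since $X_j(0)\le2^ja_j+X_j(a_j)$, part (b) follows.

(c) Repeat this argument over the whole epoch with the cumulative bound, $G=\cM$ and $B=M_*$. This gives
\[
\sum_j\E Q_j(x)\lesssim\frac{M_*H}{x^2}\Big[1+\ln^+\Big(\frac vx\Big)\Pr(\exists j:Z_j>v/2)\Big].
\]
For $x\ge y$ and $y\le1$, the bracket is $\lesssim\ln(2/y)$, and integration proves the second claim. Now let $x\ge y\ge\varepsilon_0\sqrt H$. The logarithm vanishes unless $v>x$. In that case it is at most $H$, and $H\le(v/\varepsilon_0)^2$. By (a), the bracket is then
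\[
\lesssim1+(v/\varepsilon_0)^4\exp\big(-\sqrt{v/(2\varepsilon_0)}\big)+H^2T_z^{-2}\lesssim1 .
\]
Integration proves the first claim.

(d) By \eqref{eq:EZ}, $\E Z_j\lesssim\varepsilon_j\le r_j$. By \eqref{eq:basic} and (b), $\E(V_j-v)^+\lesssim a_j$, which suffices if $r_j=a_j$. If $r_j<a_j$, then $2^j<b_0$, and so $r_j=\sqrt{M_*H/2^j}\ge\varepsilon_0\sqrt H$. Taking $y=r_j$ in \eqref{eq:basic} and (c) gives $\E(V_j-v)^+\lesssim r_j+M_*H/(2^jr_j)=2r_j$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
We split \eqref{eq:reg} into three parts.
\begin{itemize}
\item The terms $p\ell_t$ of signalling and initialization slots contribute at most $N$ times the expected number of ticks. This is because the past determines whether a slot is of this kind, and it is then a tick with probability $p$.
\item The terms $p\ell_t$ of frame $f$ sum to $R_f=\sum_{e\in\pi^*}v_e-\sum_{e\in\pi_f}\mu_{e,f}\ge0$. Here $v_e=\kappa g_e$, and $\mu_{e,f}$ is the mean reward of the rate pulled on $e$.
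\item The terms $(1-p)\ell'_t$ give the expected sum of $v-\mu_i$ over the pulls of the fallback learners.
\end{itemize}
All terms are nonnegative. We may therefore run exactly $T'=\lceil T/F\rceil$ frames, and let each fallback learner make $T$ pulls. Since $H$ doubles from one epoch to the next, its values over the epochs that begin sum to $\lesssim\ln T$.

\subsection{Signalling}
In an initialization cycle $i\ge16N$, a given unlabelled device obtains a label with probability at least $4/i$. Hence $\Pr(i^*>i)\le N(16N/i)^4$, and $\E(i^*)^2\lesssim N^{5/2}$. Initialization takes $\lesssim(i^*)^2$ ticks, so it costs $\lesssim N^4$.

For the reports, $|D_0|\le1$, and \eqref{eq:par} gives
\begin{equation}\label{eq:D}
|D_j|\le4+|V_j-V_{j-1}|/r_j\le4+2^{j/2}\qquad(j\ge1).
\end{equation}
By Lemma~\ref{lem:learner}(d), $\E|D_j|\lesssim1$. There are $N(K+1)$ links, each with at most $H+1$ reports per epoch, and a bit takes $N-1$ ticks. The first part is therefore $\lesssim N^4+N^3K\ln T\lesssim N^3L\ln T$.

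\subsection{Decomposition of the Frame Regret}
Since $\pi_f$ maximizes the sum of the link indices,
\begin{equation}\label{eq:opt}
R_f\le\sum_{e\in\pi^*}(v_e-I_e(f))^++\sum_{e\in\pi_f}(I_e(f)-\mu_{e,f}).
\end{equation}
For the single pull of batch $0$, the last summand is at most $1$. If frame $f$ is pull $i$ of link $e$ and lies in batch $j\ge1$, then \eqref{eq:basic} gives
\begin{equation}\label{eq:five}
I_e(f)-\mu_i\le r_{j-1}+\beta_{j-1}(f)+(V_{j-1}-v_e)^++Z_j+(U_i-\mu_i)^+ .
\end{equation}
For the first sum in \eqref{eq:opt}, note that $(v_e-I_e(f)-y)^+\le\sum_j(Z_j-\beta_j(f)-y)^+$ for $y\ge0$. For deterministic $\beta,y\ge0$, integrating Lemma~\ref{lem:learner}(a) gives
\begin{equation}\label{eq:tail}
\E(Z_j-\beta-y)^+\lesssim\varepsilon_j\exp\Big(-\tfrac14\sqrt{\beta/\varepsilon_j}-\tfrac14\sqrt{y/\varepsilon_j}\Big)+T_z^{-2}.
\end{equation}
With the choice of $\beta_j(f)$ in \eqref{eq:I}, it follows that
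\begin{equation}\label{eq:pess}
\E(v_e-I_e(f)-y)^+\lesssim\sum_j\varepsilon_j\min\Big\{1,\frac{L_e2^j}{f}\Big\}^2\exp\Big(-\tfrac14\sqrt{y/\varepsilon_j}\Big)+\frac1{T_z}.
\end{equation}

\subsection{The Worst-Case Bound}
Fix an epoch that begins, and let $\bar f=\min\{T',T_z\}$.

First, we bound the sum over $\pi^*$. With $y=0$ and $\tau=f/L_e$, the sum over $j$ in \eqref{eq:pess} is at most
\[
\sum_{2^j\le\tau}\Phi(2^j)/\tau+\sum_{2^j>\tau}w(2^j)\lesssim w(\tau),
\]
by \eqref{eq:phi}. Since $w(f/L_e)\le\sqrt{\bar f/f}\,w(\bar f/L_e)$, summing \eqref{eq:pess} over the frames of the epoch gives $\lesssim L_e\Phi(\bar f/L_e)+1$. The assignment $\pi^*$ has at most $\min\{N,K\}=NK/L$ RIS links and at most $N$ direct links. Their total is therefore
\begin{equation}\label{eq:epoch}
\lesssim NK\,\Phi(\bar f/L)+N\,\Phi(\bar f)+NK .
\end{equation}

Second, we bound the sum over $\pi_f$. Let $W_e$ be the number of real pulls of link $e$ in the epoch. Let $A_j=\{W_e\ge2^j\}$ be the event that batch $j$ starts with a real pull. This event is determined before the first reward of that batch, and $A_{j+1}\subseteq A_j$. By \eqref{eq:five}, \eqref{eq:basic} and Lemma~\ref{lem:learner}(b), the expected contribution of $e$ is
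\begin{equation}\label{eq:link}
\lesssim1+\sum_j2^j\big(a_j+\beta_j(\bar f)\big)\big(\Pr(A_j)+1/T_z\big).
\end{equation}
Put $\tau_e=\max\{2,\bar f/L_e\}$. Then $\tau_e\ge b_0$, because $\sqrt{T_1}=2$ and $\sqrt{T_z}=T_{z-1}<\bar f$ for $z\ge2$. For $2^j\le\tau_e$, we have $b_j\le\tau_e$, and \eqref{eq:phi} gives
\begin{align*}
2^ja_j&=(2^j/b_j)^{1/3}\Phi(b_j)\le(2^j/\tau_e)^{1/3}\Phi(\tau_e),\\
2^j\beta_j(\bar f)&\le64\,\Phi(2^j)\ln^2(\tau_e/2^j)\lesssim(2^j/\tau_e)^{1/3}\Phi(\tau_e).
\end{align*}
For $2^j>\tau_e$, we have $\beta_j(\bar f)=0$ and $a_j\le w(\tau_e)$. Also, $\sum_j2^j\Pr(A_j)\le2\,\E W_e$ and $\sum_j2^j/T_z\le2$. So \eqref{eq:link} is $\lesssim\Phi(\tau_e)+w(\tau_e)\E W_e$.

The counts $W_e$ sum to at most $NK\bar f/L$ over the RIS links, and to at most $N\bar f$ over the direct links. Hence the total over all links also satisfies \eqref{eq:epoch}. By \eqref{eq:basic}, the regret of a fallback learner in one of its epochs is bounded by \eqref{eq:link} as well. It is thus $\lesssim\Phi(\min\{T,T_z\})$.

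Finally, we sum over epochs. The values $T_z$ at least double, so by \eqref{eq:phi} the terms containing $\Phi$ are dominated by the last epoch. The second and third parts of the regret are together
\[
\lesssim NK\,\Phi(T'/L)+N\,\Phi(T)+NK\ln T .
\]
Since $\Phi(T'/L)\le\Phi(T/(FL))+1$, this proves \eqref{eq:main1}.

\subsection{The Logarithmic Bound}
We use a clipping step similar to that of \cite{wangchen}. Put $y=\kappa\Delta/(12N)$. By \eqref{eq:opt} and \eqref{eq:five}, $R_f$ is at most a sum of at most $6N$ nonnegative terms $\xi$. Either $R_f=0$ or $R_f\ge12Ny$. In both cases,
\begin{equation}\label{eq:clip}
R_f\le2\sum_\xi(\xi-y)^+ .
\end{equation}
The same holds for a fallback pull, with the two terms in \eqref{eq:basic}. We need two estimates, valid for $B>0$:
\begin{equation}\label{eq:geo}
\sum_j2^j\Big(\sqrt{B/2^j}-y\Big)^+\lesssim\frac By,\qquad
\sum_j2^j\varepsilon_j\exp\Big(-\tfrac14\sqrt{y/\varepsilon_j}\Big)\lesssim\frac{M_*}y .
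\end{equation}
The first is bounded by a geometric sum over $2^j<B/y^2$. In the second, $\varepsilon_j\le\sqrt{M_*/2^j}$ shows that each term is $\lesssim\sqrt{M_*2^j}\min\{1,M_*/(2^jy^2)\}$. This is geometric on both sides of $2^j=M_*/y^2$.

Every learner has $\varepsilon_0\le\sqrt{M_*L}\,2^{-H/4}$. Call the epoch \emph{regular} if $y\ge64H^2\sqrt{M_*L}\,2^{-H/4}$. An irregular epoch has $H\lesssim\Lambda$. Note also that $\ln(2/y)\lesssim\Lambda$. For one learner in one epoch, the expected totals of the clipped terms are as follows.
\begin{itemize}
\item The terms $r_{j-1}$ give $\lesssim M_*H/y$ by \eqref{eq:geo}. The pull of batch $0$ gives at most $1$.
\item The terms $\beta_{j-1}(f)$ are at most $64H^2\varepsilon_{j-1}$. They give zero in a regular epoch, and $\lesssim M_*H^4/y$ otherwise by \eqref{eq:geo}.
\item The terms $(V_{j-1}-v)^+$ and $(U_i-\mu_i)^+$ give at most $3\sum_j\E X_j(y)$ by \eqref{eq:basic}. By Lemma~\ref{lem:learner}(c), this is $\lesssim M_*H/y$ in a regular epoch, and $\lesssim M_*H\Lambda/y$ otherwise.
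\item The terms $Z_j$ give $\lesssim M_*/y$ by \eqref{eq:tail} with $\beta=0$ and \eqref{eq:geo}.
\item For $e\in\pi^*$, the terms $(v_e-I_e(f))^+$ give $\lesssim L_eM_*/y$. This follows from \eqref{eq:pess}, \eqref{eq:geo} and $\sum_{f\ge1}\min\{1,L_e2^j/f\}^2\lesssim L_e2^j$.
\end{itemize}
There are $N(K+2)$ learners, and $\sum_{e\in\pi^*}L_e\le NK+N$. So a regular epoch costs $\lesssim NKM_*H/y$, and an irregular one costs $\lesssim NKM_*(H^4+H\Lambda)/y$. Summing over the doubling values of $H$ gives $\lesssim NKM_*(\ln T+\Lambda^4)/y$. Adding the signalling cost proves \eqref{eq:main2}.

For the last claim of the theorem, suppose that $\pi^*$ is unique. A pull of a link $e\notin\pi^*$ forces $R_f\ge\kappa\Delta$. The bound on a regular epoch then gives $\E W_e=\mathcal{O}(H)$, with a constant that depends on the instance. By \eqref{eq:D}, this link sends $\lesssim\sqrt{W_e}$ bits in the epoch. All such links therefore add $\mathcal{O}(\sqrt{\ln T})$ to the signalling cost. The $N$ links of $\pi^*$ add $\lesssim N^3\ln T$, which is at most $N^2K\ln T$ when $N\le K$. \hfill$\blacksquare$

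\section{Proof of Theorem \ref{thm:low}}\label{app:low}
We adapt the curves of \cite{kl} to the given table, and then change measure as in \cite{exp3,lr}. We use three standard facts \cite[Chs.~14--15]{ls}. The divergence $\mathrm{D}_{\rm KL}(P_0\|P_1)$ between the laws of the history under two instances is the $P_0$-expected sum of the divergences of the observed packet outcomes. Their total variation distance is at most $\sqrt{\mathrm{D}_{\rm KL}/2}$. Every event $A$ satisfies $P_0(A)+P_1(A^c)\ge\frac12\exp(-\mathrm{D}_{\rm KL})$.

\subsection{The Hard Curves}
Any nonempty $S_0\subseteq\cM$ can be reduced to one octave. For some $i\ge0$, the set $S=S_0\cap[2^i\min S_0,2^{i+1}\min S_0)$ has at least $2^{-i-1}|S_0|$ elements. Then
\begin{equation}\label{eq:oct}
\sep(S)\ge\sep(S_0),\qquad|S|(\min S)^2\ge\tfrac12|S_0|(\min S_0)^2 .
\end{equation}

Now take any nonempty $S\subseteq\cM$ with $S\subseteq[x,4x]$, where $x=\min S$. Put $J=|S|$ and $d=\sep(S)\le x$. The \emph{cell} of $\sigma\in S$ is the set of rates $c$ for which $\sigma$ is the least element of $S$ with $\sigma\ge c$. The base curve $\theta^\circ$ equals $x/(2\sigma)$ on the cell of $\sigma$, and zero above $\max S$. Its throughput is at most $x/2$, with equality on $S$.

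For $0<\eta\le d/8$, the curve $\theta^{\sigma,\eta}$ equals $(x/2+\eta)/\sigma$ on the cell of $\sigma$ and agrees with $\theta^\circ$ elsewhere. It is non-increasing, since any $\sigma'<\sigma$ in $S$ satisfies
\[
\frac x{2\sigma'}-\frac x{2\sigma}=\frac{x(\sigma-\sigma')}{2\sigma'\sigma}\ge\frac d{8\sigma}\ge\frac\eta\sigma .
\]
Its best throughput is $x/2+\eta$. On the cell of $\sigma$, both curves lie in $[1/8,5/8]$. The divergence between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. Hence one packet in this cell has divergence at most $10\eta^2/x^2$, and other packets have none.

An \emph{option} is a triple $(n,k,\sigma)$ with $k\ge1$ and $\sigma\in S$. It is \emph{played} in a slot if device $n$ is the only one that plans to use RIS $k$, and its planned rate lies in the cell of $\sigma$. Let $Y_o$ be the number of slots among the first $T$ in which option $o$ is played. Plans precede sensing, so each play produces a packet on that link with probability $p$. Thus, if $P_o$ arises from $P_0$ by changing the curve of $(n,k)$ from $\theta^\circ$ to $\theta^{\sigma,\eta}$, then
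\begin{equation}\label{eq:KL}
\mathrm{D}_{\rm KL}(P_0\|P_o)\le10\,p\,\eta^2\,\E_0Y_o/x^2 .
\end{equation}

\subsection{Part (i)}
Let $\tau=pT/L$. Apply \eqref{eq:oct} to a set attaining $w(\tau)$, and put
\begin{equation}\label{eq:eta}
\eta=\min\Big\{\frac d8,\ \frac x{25}\sqrt{J/\tau}\Big\}\gtrsim w(\tau).
\end{equation}
If $N\le K$, call the devices rows and the RISs columns. Otherwise exchange these names. There are $\rho=\min\{N,K\}$ rows and $L$ columns. Each row has $LJ\ge2$ options, of which at most one is played per slot.

Let every row draw one of its options uniformly and independently. Give the corresponding link the curve $\theta^{\sigma,\eta}$. All other links, including the direct ones, get $\theta^\circ$. The expected number of distinct columns drawn is $L(1-(1-1/L)^\rho)\ge0.63\rho$. Hence $g^*\ge Nx/2+0.63\rho\eta$ on average.

Fix one row and the draws of the others. Let $P_0$ be the law when this row has only base curves. By \eqref{eq:KL}, each option $o$ of the row satisfies
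\[
\E_oY_o\le\E_0Y_o+T\sqrt{5p\eta^2\E_0Y_o/x^2}.
\]
Since $\sum_o\E_0Y_o\le T$, Jensen's inequality gives
\begin{equation}\label{eq:avg}
\frac1{LJ}\sum_o\E_oY_o\le\frac T2+T\sqrt{\frac{5\eta^2\tau}{x^2J}}\le0.59\,T .
\end{equation}
In any slot, the actions planned for the idle case yield at most $Nx/2$, plus $\eta$ for each drawn option that is played. By \eqref{eq:reg}, the average regret is at least $0.04\,p\rho\eta T=0.04\,NK\tau\eta\gtrsim NK\Phi(\tau)$.

\subsection{Part (ii)}
Choose $S$ and $\eta$ as in part (i), with $\tau=T$. If $J=1$, then $w(T)\lesssim T^{-1/2}$. In that case, replace $S$ by $\{c,1\}$ with $c\in\cM\cap[1/4,3/4]$. This set has $x,d\ge1/4$, so \eqref{eq:eta} still holds. We may thus assume $J\ge2$.

Give all RIS links the zero curve. Give each direct link the curve $\theta^{\sigma,\eta}$, with an independent uniform $\sigma\in S$. The benchmark earns $x/2+\eta$ per device and slot. For one device, let $Y_\sigma$ count its direct transmissions in the cell of $\sigma$, and let $P_0$ be the law when its direct link has curve $\theta^\circ$. The divergence is at most $10\eta^2\E_0Y_\sigma/x^2$. The calculation leading to \eqref{eq:avg} gives $J^{-1}\sum_\sigma\E_\sigma Y_\sigma\le0.59T$. Every other transmission loses at least $\eta$, so the average regret is at least $0.41N\eta T\gtrsim N\Phi(T)$.

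\subsection{Part (iii)}
Apply \eqref{eq:oct} to $\{c_1,\dots,c_m\}$, where $m$ attains $M_*$. Then $Jx^2\ge M_*/2$. Take $\Delta\le d/24$ so small that every rate $c<x$ satisfies $c(x/2+\Delta)/x\le x/2$. Let $P_0$ be the instance with curve $\theta^{x,\Delta}$ on the links $(n,n)$, curve $\theta^\circ$ on the other RIS links, and the zero curve on the direct links. Device $n$ earns $x/2+\Delta$ on RIS $n$ at rate $x$, and at most $x/2$ otherwise. So $\Delta$ is a gap, and
\begin{equation}\label{eq:loglow}
\Reg(T)\ge p\Delta\sum_{o=(n,k,\sigma):\ k\ne n}\E_0Y_o .
\end{equation}

Fix such an option $o$, and let $P_o$ give link $(n,k)$ the curve $\theta^{\sigma,3\Delta}$. Move device $n$ to RIS $k$, and move device $k$, if it exists, to RIS $n$. This shows that $g^*\ge Nx/2+(N+1)\Delta$ under $P_o$. Hence, under $P_o$, every slot in which $o$ is not played has $\ell_t\ge\Delta$.

By the hypothesis and Markov's inequality, $P_0(Y_o\ge T/2)+P_o(Y_o<T/2)=o(T^{a-1})$ for every $a>0$. Therefore $\mathrm{D}_{\rm KL}(P_0\|P_o)\ge(1-o(1))\ln T$, and \eqref{eq:KL} with $\eta=3\Delta$ gives
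\[
\liminf_{T\to\infty}\frac{p\,\E_0Y_o}{\ln T}\ge\frac{x^2}{90\Delta^2}.
\]
The sum in \eqref{eq:loglow} has $N(K-1)J\ge NKJ/2$ terms, since $K=L\ge2$. This proves the claim. \hfill$\blacksquare$

\end{document}
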